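# A Short Proof of the Excess Risk Bound for Asymmetric Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric loss functions are used to train classifiers when some labels are wrong. Their main quantitative guarantee, due to Zhou et al. (2021), bounds the excess misclassification risk by a constant times the excess surrogate risk. Its proof assumes strict asymmetry, computes a ψ-transform in closed form, and applies Jensen's inequality. We give a proof that uses asymmetry once, at nearly equal weights, and then needs one line of arithmetic. It invokes no earlier theorem and gives the original constant. It also needs no strictness and works for any number of classes, with a sharp factor. As a result, it covers losses proposed by Zhou et al. that their own hypothesis excludes.

## 1. Introduction

Large training sets usually contain mislabeled examples, and a flexible model can fit these mistakes. One remedy is to choose a loss whose minimizer is unaffected by them. Since training reaches that minimizer only approximately, one also needs to know how the remaining surrogate risk translates into classification error. An excess risk bound provides this translation.

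Symmetric losses are a well-studied robust family (Ghosh et al., 2017), and Charoenphakdee et al. (2019) proved a linear excess risk bound for them in the binary case. Zhou et al. (2021) then introduced *asymmetric* losses, whose weighted sum over the labels is minimized by the one-hot vector of the heaviest label. They obtained a linear bound through the ψ-transform of Bartlett et al. (2006). The framework was developed in a journal version (Zhou et al., 2023), and further constructions followed (Wang et al., 2025; 2026; Hu & Ma, 2026). In a separate line of work, Tan & Zhang (2022) gave a linear multi-class bound for all losses whose minimal conditional risk agrees with that of the 0-1 loss.

These results reach the bound through either a transform of the loss or a general theory of a class of losses. In this paper we show that one inequality is enough. After an affine rescaling, the loss becomes a *gain* in $[0,1]$, and complete asymmetry forces the gains of all the labels to sum to at most one. The predicted label has the largest gain, and the bound follows.

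We take the main theorem of Zhou et al. (2021) to be their Theorem 2, the excess risk bound. It is the quantitative result in their first listed contribution and has the longest proof in their paper. Our contributions are as follows:

- We prove that theorem in a few lines from the definitions. The same lines remove strictness and handle $k$ classes.
- We show that strict asymmetry forces symmetry for two classes and is impossible on the simplex for three or more. Removing it therefore enlarges the scope of the bound.
- For completeness, we also prove their noise tolerance theorem and their asymmetry ratio criterion, correcting a boundary case of the latter. These two arguments are condensed forms of theirs.

## 2. Preliminaries

### 2.1. Risk Minimization

Let $(\mathbf x,y)$ be a random pair in $\mathcal X\times[k]$, with $k\ge2$. Let $\mathcal C$ be the probability simplex in $\mathbb R^k$, or any subset of it that contains the one-hot vectors $\mathbf e_1,\dots,\mathbf e_k$. A hypothesis is a measurable map $f:\mathcal X\to\mathcal C$. It predicts the label $h(\mathbf x)=\arg\max_i f(\mathbf x)_i$, with ties broken by any fixed rule.

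A loss is a measurable map $L:\mathcal C\times[k]\to\mathbb R$ such that $L(\mathbf u,i)$ is non-increasing in $u_i$ and is minimized only at $\mathbf u=\mathbf e_i$. We write
$$
R_L(f)=\mathbb E\,L(f(\mathbf x),y),\qquad R_{0\text{-}1}(f)=\mathbb P\big(h(\mathbf x)\ne y\big).
$$
A star denotes the infimum over all hypotheses.

The excess risk bound concerns losses of the form $L(\mathbf u,i)=\ell(u_i)$, where $\ell:[0,1]\to\mathbb R$ is non-increasing. For these we write $R_\ell$ for $R_L$ and define
$$
\Delta=\ell(0)-\ell(1)>0,\qquad g(s)=\frac{\ell(0)-\ell(s)}{\Delta},\qquad G(\mathbf u)=\sum_{i=1}^k g(u_i).
$$
The gain $g$ is non-decreasing, with $g(0)=0$ and $g(1)=1$. Since $\ell=\ell(0)-\Delta g$, minimizing a weighted loss is the same as maximizing the weighted gain. No continuity or convexity is assumed.

### 2.2. Label Noise Model

When we discuss label noise, the clean label $y$ is a function of $\mathbf x$, and label $i$ is observed with probability $w_i(\mathbf x)$. The noisy risk is
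$$
R_L^\eta(f)=\mathbb E\sum_{i=1}^k w_i(\mathbf x)\,L(f(\mathbf x),i).
$$
Clean labels *dominate* if the margin $\gamma(\mathbf x)=w_y(\mathbf x)-\max_{i\ne y}w_i(\mathbf x)$ is always positive. Only Theorem 3 uses this model. The excess risk bound holds for every distribution of $(\mathbf x,y)$.

### 2.3. Symmetric and Asymmetric Loss Functions

A loss is *symmetric* if $\sum_i L(\mathbf u,i)$ does not depend on $\mathbf u$. For $L(\mathbf u,i)=\ell(u_i)$, this says that $G\equiv1$.

**Definition 1** (Zhou et al., 2021). Let $w_1,\dots,w_k\ge0$ have a unique largest entry $w_t$.

- $L$ is *asymmetric* on these weights if $\mathbf e_t$ is the unique minimizer of $\sum_i w_iL(\mathbf u,i)$ over $\mathcal C$.
- $L$ is *completely asymmetric* if it is asymmetric on all such weights.
- $L$ is *strictly asymmetric* if, for all such weights, $\sum_i w_iL(\mathbf u',i)<\sum_i w_iL(\mathbf u,i)$ whenever $\mathbf u,\mathbf u'\in\mathcal C$ and $u'_t>u_t$.

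## 3. Properties of Asymmetric Loss Functions

We first state the excess risk bound. We then examine strict asymmetry and recover the original statement, before turning to noise tolerance and the asymmetry ratio. Full proofs are in the supplementary material, where Section A contains the whole of the main proof.

### 3.1. Excess Risk Bound

**Theorem 1** (Excess risk bound). *If $L(\mathbf u,i)=\ell(u_i)$ is completely asymmetric, then for every distribution and every hypothesis $f$,*
$$
R_{0\text{-}1}(f)-R_{0\text{-}1}^*\le\frac{k\,\big(R_\ell(f)-R_\ell^*\big)}{\ell(0)-\ell(1)}.\tag{1}
$$

Zhou et al. prove their bound for binary classification. For $k=2$, (1) is exactly their inequality, under a weaker hypothesis. The proof rests on two facts: the total gain $G$ is at most one, and the predicted label holds at least a $1/k$ share of it.

**Remark.** The factor $k$ cannot be lowered. Take $\ell(s)=1-s$ on the simplex and a single input whose label is uniform on $\{2,\dots,k\}$. Let $f$ output a vector $\mathbf u$ whose unique largest entry is $u_1$. The excess 0-1 risk is $1/(k-1)$, the excess $\ell$-risk is $u_1/(k-1)$, and $u_1$ can be arbitrarily close to $1/k$.

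### 3.2. Strict Asymmetry

The original statement has the factor 2 and does not mention the number of classes. The next result shows that reading it for $k\ge3$ adds only a degenerate case.

**Theorem 2** (Strict asymmetry). *Let $L(\mathbf u,i)=\ell(u_i)$ be strictly and completely asymmetric. If $k=2$, then $L$ is symmetric. If $k\ge3$, then $\mathcal C=\{\mathbf e_1,\dots,\mathbf e_k\}$.*

We thus obtain the original theorem under either reading.

**Corollary 1** (Theorem 2 of Zhou et al., 2021). *If $L(\mathbf u,i)=\ell(u_i)$ is strictly and completely asymmetric, then for every $k\ge2$,*
$$
R_{0\text{-}1}(f)-R_{0\text{-}1}^*\le\frac{2\,\big(R_\ell(f)-R_\ell^*\big)}{\ell(0)-\ell(1)}.\tag{2}
$$

**Remark.** Two of the families proposed by Zhou et al. are
$$
\ell_{\rm AGCE}(s)=\frac{(a+1)^q-(a+s)^q}{q}\quad(a>0),\qquad
\ell_{\rm AUL}(s)=\frac{(a-s)^p-(a-1)^p}{p}\quad(a>1).
$$
They are strictly concave for $q>1$ and $0<p<1$ respectively, so $g(s)<s$ on $(0,1)$. Hence $\sum_i w_ig(u_i)\le\sum_i w_iu_i<w_t$ for $\mathbf u\ne\mathbf e_t$, and they are completely asymmetric. They also have $G<1$ away from the vertices of the simplex, so by Theorem 2 they are not strictly asymmetric. Theorem 1 covers these losses, whereas the original bound does not, even for two classes.

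### 3.3. Noise Tolerance

**Theorem 3** (Noise tolerance). *Suppose that clean labels dominate, that $L$ is asymmetric on $(w_i(\mathbf x))_i$ for every $\mathbf x$, and that the class $\mathcal H$ contains some $f_0$ with $f_0(\mathbf x)=\mathbf e_y$ almost surely. Then every minimizer of $R_L^\eta$ over $\mathcal H$ minimizes $R_L$. If moreover $L(\mathbf u,i)=\ell(u_i)$ is completely asymmetric, then every $f$ satisfies*
$$
\mathbb E\big[\gamma(\mathbf x)\,\mathbb I(h(\mathbf x)\ne y)\big]\le\frac k\Delta\big(R_L^\eta(f)-R_L^\eta(f_0)\big).\tag{3}
$$

The first assertion is Theorem 4 of Zhou et al. It amounts to integrating the definition, and we claim no simplification of it. Inequality (3) comes from the main proof and extends the guarantee to approximate minimizers.

### 3.4. Asymmetry Ratio

In terms of the gain, the asymmetry ratio of Zhou et al. is
$$
r(\ell)=\inf\frac{g(a+d)-g(a)}{g(b)-g(b-d)}.
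$$
The infimum is over $a\ge0$ and $0\le d\le b\le1-a$ with nonzero denominator.

**Theorem 4** (Sufficiency). *Let $L(\mathbf u,i)=\ell(u_i)$, and order the weights so that $w_1>w_2\ge\dots\ge w_k\ge0$. If $w_1r(\ell)\ge w_2$, then $\mathbf e_1$ minimizes $\sum_i w_i\ell(u_i)$. If $w_1r(\ell)>w_2$, it is the only minimizer.*

**Remark.** Theorem 6 of Zhou et al. asserts asymmetry also when $w_1r(\ell)=w_2$, but uniqueness can fail there. Let $k=2$, and let $\ell$ be continuous with slope $-2$ on $[0,\frac12]$ and slope $-1$ on $[\frac12,1]$. Then $r(\ell)=\frac12$, attained at $a=b=d=\frac12$. For the weights $(2,1)$, the weighted loss $2\ell(s)+\ell(1-s)$ is constant on $[\frac12,1]$.

## 4. Comparison with Earlier Proofs

**The original proof.** Zhou et al. (2021, Appendix B) proceed in four stages:

1. They define a constrained and an unconstrained optimal conditional risk, and take the difference $\tilde\psi$.
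2. They use strictness to solve the constrained problem, once for each sign of the argument.
3. They deduce that $\tilde\psi$ is convex.
4. They apply Jensen's inequality in a chain of nine relations, carrying an offset $\tilde\psi(0)$ that is cancelled at the end.

Our proof has no constrained problem, transform, convexity argument or case distinction. Their assertion $\tilde\psi(0)\ge0$ is our inequality $G\le1$ at the single point $(\frac12,\frac12)$. They need strictness to move a wrong prediction to that point. Having $G\le1$ at every point makes the move unnecessary. This comparison is with the conference paper, as we did not have access to the journal version.

**Routes through other theorems.** Once Theorem 2 is known, the binary bound can be read off from Theorem 7 of Charoenphakdee et al. (2019).

The closest multi-class result is Proposition 9 of Tan & Zhang (2022), which they develop through a geometric description of the set of loss vectors. The inequality (1) can also be derived from it, so our claim concerns the proof and not priority for the inequality. To apply their result, one must first check that the minimal conditional risk of $1-g$ is $1-\max_i p_i$ for every label distribution $p$. The uniform case of that check is already $G\le1$, after which our proof needs only one more line.

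For the mean absolute error, a linear bound with the factor $k$ also appears in Mao et al. (2023, Theorem 3.1).

**Borrowed ideas.** Comparing conditional risks at each input is standard (Bartlett et al., 2006). Comparing a weighted sum of losses with the unweighted sum is the device that Ghosh et al. (2017) use for symmetric losses. The fact that the largest of $k$ shares is at least $1/k$ of the total underlies the classical comparison of majority votes with Gibbs classifiers (Langford & Shawe-Taylor, 2002; Morvant et al., 2012). We add the observation that asymmetry at nearly equal weights supplies all that these ideas need.

## 5. Conclusion

The excess risk bound for asymmetric losses follows from the one-sided condition $G\le1$, of which symmetry is the equality case. Arguing directly from this condition gives a proof of a few lines. It removes the strictness hypothesis and gives the sharp factor for every number of classes.

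---

# Supplementary Materials

## A. Excess Risk Bound and Classification Calibration

**Theorem 1** (restated). *If $L(\mathbf u,i)=\ell(u_i)$ is completely asymmetric, then $R_{0\text{-}1}(f)-R_{0\text{-}1}^*\le\frac k\Delta\big(R_\ell(f)-R_\ell^*\big)$.*

*Proof.* On the weights $(1+\varepsilon,1,\dots,1)$, the weighted gain is largest at $\mathbf e_1$. That is, $G(\mathbf u)+\varepsilon g(u_1)\le1+\varepsilon$. Letting $\varepsilon\downarrow0$ gives
$$
G(\mathbf u)\le1\qquad\text{for all }\mathbf u\in\mathcal C.\tag{4}
$$

Fix $\mathbf x$, and put $\mathbf u=f(\mathbf x)$, $j=h(\mathbf x)$ and $p_i=\mathbb P(y=i\mid\mathbf x)$. Let $t$ be the first most likely label, and let $\delta=p_t-p_j\in[0,p_t]$. Then
$$
\sum_i p_i\,g(u_i)\;\le\;p_t\,G(\mathbf u)-\delta\,g(u_j)\;\le\;\Big(p_t-\frac\delta k\Big)G(\mathbf u)\;\le\;p_t-\frac\delta k.\tag{5}
$$
The first step uses $p_i\le p_t$ for $i\ne j$. The second uses that $g(u_j)$ is the largest of the $k$ terms of $G(\mathbf u)$. The third uses (4).

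The hypothesis $f^\circ(\mathbf x)=\mathbf e_t$ has conditional expected gain $p_t$, so
$$
R_\ell(f)-R_\ell^*\;\ge\;R_\ell(f)-R_\ell(f^\circ)\;=\;\Delta\,\mathbb E\Big[p_t-\sum_i p_i\,g(u_i)\Big]\;\ge\;\frac\Delta k\,\mathbb E\,\delta.
$$
Predicting label $i$ is wrong with conditional probability $1-p_i$, so $\mathbb E\,\delta=R_{0\text{-}1}(f)-R_{0\text{-}1}^*$. ∎

Inequality (5) holds for every index $j$ at which $\mathbf u$ is maximal. For $k=2$, any output that gives the less likely label at least $\frac12$ therefore has conditional risk at least $\Delta|p_1-p_2|/2$ above the optimum. This is classification calibration, Theorem 1 of Zhou et al. (2021), in the form proved in their appendix.

## B. Proofs of the Remaining Theorems and Corollary

**Theorem 2** (restated). *If $L(\mathbf u,i)=\ell(u_i)$ is strictly and completely asymmetric, then $L$ is symmetric when $k=2$, and $\mathcal C$ contains only the one-hot vectors when $k\ge3$.*

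*Proof.* Let $k=2$ and $\mathbf u\ne\mathbf e_2$, so that $u_1>0$. Compare $\mathbf u$ with $\mathbf e_2$ on the weights $(1+\varepsilon,1)$. Strictness gives $G(\mathbf u)+\varepsilon g(u_1)>1$ for all $\varepsilon>0$, so $G(\mathbf u)\ge1$. Together with (4) and $G(\mathbf e_2)=1$, this gives $G\equiv1$.

Let $k\ge3$, and suppose that some $\mathbf u\in\mathcal C$ has two positive entries, say $u_1$ and $u_2$. Compare $\mathbf u$ with $\mathbf e_3$ on the weights $(2,0,1,0,\dots,0)$ and $(0,2,1,0,\dots,0)$. Strictness gives
$$
2g(u_1)+g(u_3)>1,\qquad 2g(u_2)+g(u_3)>1.
$$
Adding these yields $G(\mathbf u)>1$, contrary to (4). ∎

**Corollary 1** (restated). *If $L(\mathbf u,i)=\ell(u_i)$ is strictly and completely asymmetric, then (2) holds for every $k\ge2$.*

*Proof.* For $k=2$, apply Theorem 1. For $k\ge3$, Theorem 2 shows that every hypothesis is one-hot. Then $R_\ell(f)=\ell(1)+\Delta R_{0\text{-}1}(f)$ for all $f$, so (2) holds even with the factor 1. ∎

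**Theorem 3** (restated). *Under the hypotheses in Section 3.3, every minimizer of $R_L^\eta$ over $\mathcal H$ minimizes $R_L$. If $L(\mathbf u,i)=\ell(u_i)$ is completely asymmetric, then (3) holds.*

*Proof.* We have $R_L^\eta(f)-R_L^\eta(f_0)=\mathbb E\,D$, where
$$
D=\sum_i w_i(\mathbf x)\big[L(f(\mathbf x),i)-L(\mathbf e_y,i)\big].
$$
By asymmetry, $D\ge0$, with equality only if $f(\mathbf x)=\mathbf e_y$. A minimizer over $\mathcal H$ has $\mathbb E\,D\le0$. It therefore equals $\mathbf e_y$ almost surely, and so minimizes $R_L$.

For the second assertion, apply (5) with $p_i=w_i(\mathbf x)$, so that $t=y$. This gives $D\ge\Delta\delta/k$, where $\delta\ge\gamma(\mathbf x)\,\mathbb I(h(\mathbf x)\ne y)$. Taking expectations proves (3). ∎

**Theorem 4** (restated). *If $w_1r(\ell)\ge w_2$, then $\mathbf e_1$ minimizes $\sum_i w_i\ell(u_i)$, and it is the only minimizer if the inequality is strict.*

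*Proof.* If $w_2=0$, both claims hold by the definition of a loss. Otherwise $r=r(\ell)>0$. Taking $d=b$ in the definition of $r$ gives
$$
r\,g(b)\le g(a+b)-g(a)\qquad(a,b\ge0,\ a+b\le1),
$$
which also holds trivially when $g(b)=0$. Apply this with $a=u_1+\dots+u_{i-1}$ and $b=u_i$ for $i=2,\dots,k$. The sum telescopes to $r\sum_{i\ge2}g(u_i)\le1-g(u_1)$. Therefore
$$
\sum_i w_i\,g(u_i)\;\le\;w_1\,g(u_1)+\frac{w_2}{r}\big(1-g(u_1)\big)\;\le\;w_1,
$$
and $w_1$ is the weighted gain of $\mathbf e_1$. If $\mathbf u\ne\mathbf e_1$, then $g(u_1)<1$, because $\mathbf e_1$ is the only minimizer of $L(\cdot,1)$. In that case the last inequality is strict whenever $w_2/r<w_1$. ∎
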